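# Error bounds for merit functions on mixed-integer sets with algebraic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the merit function of Liu, Ng and Yang for linear multiobjective problems whose feasible set consists of the mixed-integer points of a rational polyhedron. The order is componentwise, and a weakly efficient solution is assumed to exist. If the objectives have algebraic coefficients, a global Hölder error bound always holds, and for two objectives it holds with every exponent below 1. Examples with algebraic coefficients show that the exponent can be limited to $1/2$ with three objectives and to $2^{-L}$ with $6L+2$ objectives. With transcendental coefficients there may be no Hölder error bound, even for two objectives.

**Keywords** Merit function · Weakly efficient solution · Error bound · Mixed-integer programming · Diophantine approximation

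**Mathematics Subject Classification** 90C29 · 90C11 · 90C31 · 11J87

## 1 Introduction

This paper is concerned with the problem

$$\begin{array}{l}\min_{\mathbb R^m_+}\ F(x)=(f_1(x),\dots,f_m(x))\\ \text{s.t. } x\in A:=P\cap(\mathbb Z^{p_1}\times\mathbb R^{p_2}),\end{array}\tag{1.1}$$

where $P$ is a rational polyhedron and the $f_i$ are linear. A point $a\in A$ *dominates* $x$ if $f_i(a)<f_i(x)$ for all $i$. The undominated points of $A$ form the set $E$ of weakly efficient solutions, which is assumed nonempty throughout. The merit function

$$\theta(x):=\sup_{a\in A}\rho(x-a),\qquad \rho:=\min_{1\le i\le m}f_i,\tag{1.2}$$

of Liu, Ng and Yang [9, Example 1] is nonnegative on $A$ and vanishes there exactly on $E$. We say that $\theta$ has an *error bound with exponent* $\gamma\in(0,1]$ if, for some $\tau>0$,

$$d(x,E)\le\tau\big(\theta(x)^\gamma+\theta(x)\big),\quad\forall x\in A.\tag{1.3}$$

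Without integer variables, (1.3) holds with $\gamma=1$ for all real data and any number of objectives. This is due to Deng and Yang [4], and [9, Corollary 5] extends it to polyhedra in Banach spaces and general solid ordering cones. Han [5] has since given many characterizations of the linear bound for convex feasible sets, and Tanabe, Fukuda and Yamashita [15] treat nonlinear objectives. On the discrete side there are proximity theorems and error bounds for single-objective problems [3, 14], and finite test families for multiobjective pure integer programs [1]. None of these gives (1.3) for (1.1), where a single continuous piece of $A$ may have to be compared with arbitrarily many others.

We ask how much of [9, Corollary 5] survives integrality constraints. The answer depends on the arithmetic of $F$ and on $m$. An example in Sect. 3 shows that for real coefficients no exponent need exist. Our main results concern *algebraic* $F$, meaning that all coefficients are real algebraic numbers.

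- Some positive exponent always exists (Theorem 1).
- For $m=2$, every exponent $\gamma<1$ is valid (Theorem 2).
- For $m=3$, there is a problem with no exponent above $1/2$ (Theorem 3).
- For $m=6L+2$, there is a problem with coefficients in $\mathbb Q(\sqrt2,\sqrt5)$ and no exponent above $2^{-L}$ (Theorem 4).

Thus two is the largest number of objectives for which algebraic data guarantee an almost linear bound. Extending Theorem 2 to $\gamma=1$ would prove that every real algebraic irrational has bounded partial quotients, which is generally believed to be false.

## 2 Notation and preliminary results

We use the maximum norm, put $\mathbb N=\{0,1,\dots\}$ and $u_+=\max\{u,0\}$, and write $\{u\}$ for the fractional part of a real number $u$. The following classical results will be used. The constants $c_k$ depend only on the dimension.

**(H)** *Hoffman's bound* ([6], [12, Chap. 10]). The distance from a point to the solution set of a consistent system $My\le g$ is at most a constant times its largest violation. Up to a dimensional factor, one may take as the constant the largest absolute entry of the inverses of the nonsingular submatrices of $M$.

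**(F)** *The flatness theorem* (cf. [7]). If a nonempty bounded open convex set in $\mathbb R^k$ has no integer point, then $w\cdot z$ varies by at most $c_k$ on it for some primitive $w\in\mathbb Z^k$.

**(M)** *A consequence of Minkowski's second theorem* (cf. [2]). Let $B\subset\mathbb R^k$ be a symmetric convex body of volume $v$. If $\lambda B$ has no nonzero integer point, then every translate of $c_kv^{-1}\lambda^{1-k}B$ has an integer point.

**(S)** *Schmidt's subspace theorem* [11]. Let $V$ be a rational subspace of dimension $D$, and let $L_1,\dots,L_D$ be linear forms with real algebraic coefficients that are independent on $V$. For $\epsilon>0$, all but finitely many nonzero integer points $z\in V$ with $\prod_i|L_i(z)|\le\|z\|^{-\epsilon}$ lie in a finite union of proper rational subspaces of $V$. In particular, if $\alpha_1,\dots,\alpha_r$ are real algebraic and independent over $\mathbb Q$, then for some $c=c(\alpha,\epsilon)>0$,

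$$|\alpha\cdot z|\ge c\|z\|^{1-r-\epsilon},\quad\forall z\in\mathbb Z^r\setminus\{0\}.\tag{2.1}$$

By Meyer's decomposition [10], there are nonempty rational polytopes $Q_1,\dots,Q_I\subset A$ and an integer matrix $R$ with columns $r_1,\dots,r_k$ such that

$$A=(Q_1\cup\dots\cup Q_I)+R\,\mathbb N^k.\tag{2.2}$$

The function $\theta$ is a supremum of uniformly Lipschitz functions and vanishes on $E$, so it is finite and Lipschitz on the whole space. Since $A+R\mathbb N^k\subset A$ and $\rho$ is superadditive,

$$\theta(x+Rn)\ge\theta(x)\quad(n\in\mathbb N^k),\qquad \theta(x)\ge\rho(x-a)+\theta(a).\tag{2.3}$$

The next result rests on Dickson's lemma, as do the test families in [1].

**Proposition 1** *For any real $F$ and any $\epsilon>0$ there exists $\tau_\epsilon$ such that $d(x,E)\le\tau_\epsilon\theta(x)+\epsilon$ for all $x\in A$.*

*Proof* We claim that there is an integer $\nu\ge1$ such that each $x\in A$ with $d(x,E)\ge\epsilon$ admits $a\in A$ with $\|x-a\|\le\nu$ and $\rho(x-a)\ge1/\nu$.

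If not, take a counterexample $x_\nu=y_\nu+Rn_\nu$ for each $\nu$, decomposed as in (2.2). Along a subsequence, $y_\nu\to y$ and $n_\nu$ is componentwise nondecreasing. Fix an index $\mu$ of this subsequence and $a\in A$. For $\nu\ge\mu$ the points $a+R(n_\nu-n_\mu)$ are feasible and at bounded distance from $x_\nu$. Hence $\rho(y_\nu+Rn_\mu-a)<1/\nu$ for large $\nu$. It follows that $y+Rn_\mu\in E$. Then $d(x_\mu,E)\le\|y_\mu-y\|\to0$, a contradiction.

By (2.3), the step from $x$ to $a$ lowers $\theta$ by at least $1/\nu$. After at most $\nu\theta(x)$ steps we are within $\epsilon$ of $E$, so we may take $\tau_\epsilon=\nu^2$. □

Put $\omega(\eta):=\sup\{d(x,E):x\in A,\ \theta(x)\le\eta\}$. By Proposition 1, (1.3) is equivalent to $\omega(\eta)=O(\eta^\gamma)$ as $\eta\downarrow0$. It therefore fails exactly when there are $x_\nu\in A\setminus E$ with

$$\theta(x_\nu)\to0,\qquad d(x_\nu,E)/\theta(x_\nu)^\gamma\to\infty.\tag{2.4}$$

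*Remark 1* Suppose, as in [9], that $\rho(h)>0$ for some $h$. Since $\theta$ is Lipschitz and $\theta(x-th)\le\theta(x)-t\rho(h)$ for $t\ge0$, it is comparable on $A$ to the distance from $\{\theta\le0\}$. Our results thus apply to every merit function that is regular in the sense of [9, (5.9)].

## 3 An example with three variables

Fix an irrational $\alpha>1$. For $z\in\mathbb N^2$ let

$$s(z):=z_1+\alpha z_2,\qquad\Sigma_z:=s(\mathbb N^2)-s(z)=\{j+k\alpha:j,k\in\mathbb Z,\ j\ge-z_1,\ k\ge-z_2\}.\tag{3.1}$$

Consider the problem with

$$A=\mathbb N^2\times\mathbb R_+,\qquad F(z,t)=(-s(z),\ s(z)+t).\tag{3.2}$$

Here $\theta(z,t)=\max_{\sigma\in\Sigma_z}\min\{\sigma,t-\sigma\}$. Thus $(z,t)\in E$ if and only if $t\le\sigma_1(z)$, the least positive element of $\Sigma_z$.

**Proposition 2** *Let $q=q(\eta)$ be the least positive integer with $d(q\alpha,\mathbb Z)\le\eta$. For problem (3.2) and all small $\eta>0$,*

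$$1/q-\eta\le\omega(\eta)\le1/q+2\eta.$$

*Proof* Write $q\alpha=p+e\beta$ with $p\in\mathbb N$, $e=\pm1$ and $0<\beta\le\eta$. Minimality of $q$ gives $\gcd(p,q)=1$, and together with Dirichlet's theorem it gives $\eta<1/q$. For $1\le k<q$ we therefore have

$$\{\pm ek\alpha\}=\{\pm ekp/q\}\pm k\beta/q,\tag{3.3}$$

and all these numbers exceed $\eta$. For either sign, one of them lies in $(\eta,1/q+\eta)$.

Let $\theta(z,t)\le\eta$, so that $\Sigma_z$ misses $(\eta,t-\eta)$. If $\sigma_1(z)>\eta$, then $t\le\sigma_1(z)+\eta$ and $d((z,t),E)\le\eta$. Otherwise $\sigma_1(z)=j+k\alpha$ with $|k|\ge q$. For an integer $k'$ between $0$ and $k$, the integer $-\lfloor k'\alpha\rfloor$ lies between $0$ and $j$, so $\{k'\alpha\}\in\Sigma_z$. Hence $\Sigma_z$ meets $(\eta,1/q+\eta)$, and $d((z,t),E)\le t\le1/q+2\eta$.

For the lower estimate take $z=(p,0)$ if $e=1$, and $z=(0,q)$ if $e=-1$. The elements of $\Sigma_z$ in $(0,1)$ are the numbers $\{ek\alpha\}$, $1\le k\le q$. By (3.3), only $\beta$ lies in $(0,1/q]$. So $\theta(z,1/q)\le\eta$ and $d((z,1/q),E)=1/q-\beta$. □

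**Corollary 1** *For problem (3.2), $\theta$ has an error bound with exponent $\gamma$ if and only if $\inf_{k\ge1}k\,d(k\alpha,\mathbb Z)^\gamma>0$. In particular, exponent 1 is valid exactly when $\alpha$ has bounded partial quotients, and no exponent is valid when $\alpha$ is a Liouville number.*

*Proof* Both conditions in the first assertion are equivalent to $1/q(\eta)=O(\eta^\gamma)$. □

## 4 Hölder error bounds for algebraic objectives

Fix a real number field $K$, a basis of $K$ over $\mathbb Q$, and a positive sequence $\eta=\eta_\nu\to0$. In this section the objects are sequences, the index $\nu$ is suppressed, and assertions refer to large $\nu$. A real sequence is called

- *moderate* if it is $O(\eta^{-\epsilon})$ for every $\epsilon>0$;
- *negligible* if it is $O(\eta^c)$ for some $c>0$;
- *tame* if it lies in $K$ and its coordinates are quotients of moderate integers.

These terms apply entrywise to matrices of fixed size. Tame sequences are moderate and are closed under sums and products. By Cramer's rule, a tame sequence with nonzero terms has a tame reciprocal. Hence a tame negligible sequence is eventually zero, which is a form of Liouville's inequality.

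Cramer's rule has two further consequences. Basic solutions of tame linear systems are tame. A nonempty polyhedron with tame matrix and moderate right-hand side is the convex hull of moderate points plus a cone with tame generators (cf. [12, Chap. 10]).

The next lemma turns the absence of integer points in a large ball into a linear certificate valid in the whole space. Its proof follows the branching scheme of Lenstra [8].

**Lemma 1** *Let $U$ be a tame matrix with $k$ columns, let $b$ be a moderate real vector, and let $c>0$. Suppose that $Uz<b$ has no integer solution with $\|z\|<\eta^{-c}$. Then, along a subsequence, there are tame $\Lambda$ and $g$ such that*

(i) *$(\Lambda b-g)_+$ is negligible;*

(ii) *whenever $\Lambda b'\le g$, the system $Uz<b'$ has no integer solution.*

*Proof* We use induction on $k$. Let $\mu$ be the minimum of $1$ and the numbers $\lambda b$, where $\lambda$ runs over the vertices of the possibly empty polytope $\{\lambda\ge0:\lambda U=0,\ \sum_j\lambda_j=1\}$. If $\mu_+$ is negligible along a subsequence, take the single inequality $\lambda b'\le0$ for a minimizing vertex. This covers $k=0$, where some $b_j\le0$.

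Otherwise $\mu>0$ and $1/\mu$ is moderate. By Farkas' lemma, $Uz\le b-\mu\mathbf 1$ is solvable, so it has a moderate solution $z_0$. The set

$$\Pi:=\{z:Uz<b,\ \|z\|<\eta^{-c}\}$$

then contains a ball about $z_0$ whose radius has a moderate reciprocal. Consequently the vector $w$ given by (F) for $\Pi$ is moderate.

Let $v\ne0$ be a tame generator of $\{Uz\le0\}$. Since $z_0+\frac12\eta^{-c}v/\|v\|\in\Pi$, the tame number $w\cdot v$ is negligible, and hence zero. So $w\cdot z$ attains both its extreme values over $\{Uz\le b\}$ at moderate points. These points lie in $\operatorname{cl}\Pi$, so the two values differ by at most $c_k$.

Linear programming duality gives tame $\lambda_\pm\ge0$ with

$$\lambda_\pm U=\pm w,\qquad\lambda_\pm b=\max\{\pm w\cdot z:Uz\le b\}.$$

Put $g_\pm:=\lceil\lambda_\pm b\rceil$. The inequalities

$$\lambda_+b'\le g_+,\qquad\lambda_-b'\le g_-\tag{4.1}$$

are tame and hold at $b'=b$. Under (4.1), every integer solution of $Uz<b'$ has $w\cdot z=h$ for one of at most $c_k+3$ integers $h\in[-g_-,g_+]$.

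By the Euclidean algorithm, the integer points of each such hyperplane have the form $z_h+Bz'$ with $z'\in\mathbb Z^{k-1}$, where $z_h$ and $B$ are integral and moderate. Fix the number of hyperplanes by passing to a subsequence. Apply the induction hypothesis successively to each pair $(UB,\,b-Uz_h)$, with $c/2$ in place of $c$. The resulting systems $\Lambda_h(b'-Uz_h)\le g_h$, together with (4.1), satisfy (i) and (ii). □

**Theorem 1** *If $F$ is algebraic, then $\theta$ has an error bound with some exponent $\gamma>0$.*

*Proof* Suppose not. By (2.4) there are $x=x_\nu\in A$ with $0<\eta:=\theta(x)\to0$ and $d(x,E)\ge\eta^{1/\nu}$. Thus $d(x,E)$ is not negligible along any subsequence. Let $K$ be generated by the coefficients of $F$.

We may assume that $x=y+Rn$ with $y\in Q_1$. We may also assume that, for some $J\subset\{1,\dots,k\}$ and $c>0$, the component $n_l$ is moderate for $l\in J$ and is at least $\eta^{-c}$ for $l\notin J$.

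Fourier–Motzkin elimination gives $\max_{a\in Q_i}\rho(\cdot-a)=\min_j\ell_{ij}$ for finitely many affine functions $\ell_{ij}$ over $K$. By (2.2),

$$\theta(y'+Rn)=\max_i\ \sup_{z\in\mathbb Z^k,\ z\le n}\ \min_j\ell_{ij}(y'+Rz).\tag{4.2}$$

For each $i$, write the system

$$\ell_{ij}(y'+Rz)>t\quad(\forall j),\qquad z_l<n_l+1\quad(l\in J)$$

as $U_iz<b_i(y',t)$. The matrix $U_i$ and the coefficients of the affine map $b_i$ are tame. By (4.2), for $(y',t)=(y,\eta)$ there is no integer solution with $\|z\|<\eta^{-c}$. Let $\Lambda_i,g_i$ be given by Lemma 1. Then $y$ violates the tame system

$$y'\in Q_1,\qquad\Lambda_ib_i(y',0)\le g_i\quad(1\le i\le I)\tag{4.3}$$

by a negligible amount.

This system is eventually consistent. Otherwise, along a subsequence, a tame nonnegative combination of its inequalities would read $0\le-1$, and evaluation at $y$ would make $1$ negligible. The constant in (H) is moderate, so (4.3) has a solution $y'$ at negligible distance from $y$. By Lemma 1(ii) and (4.2), $y'+Rn\in E$. Hence $d(x,E)$ is negligible, a contradiction. □

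## 5 Two objectives

We first isolate the arithmetic part of the argument.

**Lemma 2** *Let $S$ be the additive monoid generated by finitely many positive algebraic numbers. Suppose that the group $\Gamma=S-S$ has rank $r\ge2$. Fix $M,\kappa,\epsilon>0$ and real algebraic numbers $c,c',\lambda,\lambda'$.*

(i) *For each $\delta>0$ and all large $H$, the set $S$ meets every interval of length $H^{1-r+\delta}$ in $[H-M,H+M]$.*

(ii) *There are no sequences $s_\nu\in S$, $t_\nu>0$ and $\sigma_\nu,\sigma'_\nu\in S-s_\nu$ with $s_\nu\to\infty$ and $t_\nu\to0$ such that $S-s_\nu$ misses an interval of length $\kappa t_\nu$ in $[-M,M]$ and*

$$|\sigma_\nu-c|+|\sigma'_\nu-c'|=O(t_\nu),\qquad0<|\lambda(\sigma_\nu-c)+\lambda'(\sigma'_\nu-c')|\le t_\nu^{1+\epsilon}.\tag{5.1}$$

*Proof* Take coordinates in $\Gamma$ with respect to a basis $\alpha_1,\dots,\alpha_r$.

(i) The body $\{|\alpha\cdot z|\le T^{1-r},\ |z_2|,\dots,|z_r|\le T\}$ has volume independent of $T$. Fix a small $\epsilon'>0$. By (2.1) and (M), each number in a fixed bounded interval is within $O(T^{1-r+\epsilon'})$ of an element of $\Gamma$ with coordinates $O(T^{1+\epsilon'})$. Take $T=H^{1-\epsilon'}$. The coordinates are then $o(H)$, and the error is $o(H^{1-r+\delta})$ if $\epsilon'$ is small enough.

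Let $\beta$ be the sum of the generators of $S$. The number $\lfloor H/\beta\rfloor\beta$ equals $H+O(1)$ and uses each generator $\lfloor H/\beta\rfloor$ times. It therefore stays in $S$ when an element of $\Gamma$ with coordinates $o(H)$ is added. This proves (i).

(ii) Suppose that such sequences exist, and put $H=s_\nu$. By (i), for every $\delta>0$ we eventually have

$$t_\nu\le H^{1-r+\delta}.\tag{5.2}$$

Let $v_\nu\in\mathbb Z^{1+2r}$ consist of $1$ followed by the coordinates of $\sigma_\nu$ and $\sigma'_\nu$. Each of $s_\nu$, $s_\nu+\sigma_\nu$ and $s_\nu+\sigma'_\nu$ is a sum of $O(H)$ generators, so $\|v_\nu\|=O(H)$.

Regard the first coordinate $X$, as well as $\sigma$ and $\sigma'$, as linear forms on $\mathbb R^{1+2r}$. Put

$$\xi=\sigma-cX,\qquad\xi'=\sigma'-c'X,\qquad Y=\lambda\xi+\lambda'\xi'.$$

The numbers $Y(v_\nu)$ are nonzero and tend to zero, so each vector occurs only finitely often. Let $V$ be a rational subspace of least dimension containing infinitely many $v_\nu$, and keep only those terms. The forms $X$ and $Y$ are independent on $V$. Hence $X,\xi,\xi'$ have rank $1+e$ on $V$, with $e\in\{1,2\}$.

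We claim that $\dim V\le1+er$. This is clear for $e=2$. For $e=1$ we may assume that $\sigma'$ is a combination of $X$ and $\sigma$ on $V$. A rational point of $V$ with $X=\sigma=0$ then has $\sigma'=0$, and so is zero. Thus the rational points of $V$ embed in $\mathbb Q\times\mathbb Q\Gamma$, which proves the claim.

Choose a basis of forms on $V$ consisting of $X$, $Y$, one of $\xi,\xi'$ if $e=2$, and at most $e(r-1)$ coordinates. By (5.1), and by (5.2) with $\delta$ small, the product of these forms at $v_\nu$ is

$$O\big(t_\nu^{e+\epsilon}H^{e(r-1)}\big)=O(H^{-\epsilon/2}).$$

Now (S) contradicts the minimality of $V$. □

**Theorem 2** *If $m=2$ and $F$ is algebraic, then $\theta$ has an error bound with every exponent $\gamma\in(0,1)$.*

*Proof* Suppose that (2.4) holds, and put $\eta_\nu=\theta(x_\nu)$. We pass to subsequences freely. We may assume that $x_\nu=y_\nu+Rn_\nu$, with $y_\nu\in Q_1$ and $n_\nu$ nondecreasing. We may further assume that the components of $n_\nu$ in a set $J$ tend to infinity and that the others are constant.

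*Step 1: reduction to a segment.* Let $T=F(Q_1)$ and

$$\Theta_\nu(w):=\sup_{a\in A}\min_{i=1,2}\big(w_i+f_i(Rn_\nu-a)\big),\quad w\in\mathbb R^2.$$

These functions are 1-Lipschitz, nondecreasing in $\nu$, and nonnegative on $T$. By (H), $d(x_\nu,E)$ is at most a constant times the distance from $F(y_\nu)$ to the zeros of $\Theta_\nu$ in $T$.

Subtracting $(t,t)$ from the argument lowers $\Theta_\nu$ by $t$. So there is a point $w_\nu$ on a side of $T$, within $\eta_\nu$ of $F(y_\nu)$, with $\Theta_\nu(w_\nu)\le\eta_\nu$. (If $T$ has empty interior, its side is $T$ itself.) We may fix the side and assume that $w_\nu\to w$. Then $\Theta_\nu(w)\to0$, and monotonicity gives $\Theta_\nu(w)=0$ for all $\nu$.

Consequently we may write $w_\nu=w+t_\nu v$, where $v$ is an algebraic direction of the side and $0<t_\nu\to0$. On a fixed interval $[0,t_*]$, the functions $g_\nu(t):=\Theta_\nu(w+tv)$ are nonnegative and satisfy

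$$g_\nu(0)=0,\qquad g_\nu(t_\nu)\le\eta_\nu,\qquad d\big(t_\nu,g_\nu^{-1}(0)\big)/\eta_\nu^\gamma\to\infty.\tag{5.3}$$

*Step 2: a formula for $g_\nu$.* The cone generated by all $F(r_j)$ and by $-F(r_j)$, $j\in J$, misses the open negative quadrant. Otherwise an integer combination would give a fixed improving step, feasible from $x_\nu$ for all large $\nu$, contrary to $\eta_\nu\to0$. By Farkas' lemma there is an algebraic $u\in\mathbb R^2_+$ with $u_1+u_2=1$ and $u\cdot F(r_j)\ge0$ for all $j$, with equality on $J$.

Let $J_0\supset J$ be the set of all indices with equality, and put $\bar u=(u_2,-u_1)$. For $j\in J_0$ write $F(r_j)=\beta_j\bar u$. Let $S$ be the monoid generated by these algebraic numbers $\beta_j$, and let $s_\nu=\sum_{j\in J_0}n_{\nu,j}\beta_j$.

For $w'\in T$, only nonnegative terms matter in the supremum defining $\Theta_\nu(w')$. Pairing with $u$ shows that in these terms the multiplicities in $a$ of the $r_j$, $j\notin J_0$, are bounded independently of $\nu$ and $w'$. Hence there are finitely many polytopes $T_i\subset\mathbb R^2$ with algebraic vertices such that, on $T$,

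$$\Theta_\nu(w')=\max_i\sup_{\sigma\in S-s_\nu}\psi_i(w'-\sigma\bar u),\qquad\psi_i(w'):=\max_{b\in T_i}\min_{l=1,2}(w'_l-b_l).\tag{5.4}$$

Each $h_i(t,\sigma):=\psi_i(w+tv-\sigma\bar u)$ is a minimum of finitely many affine functions with algebraic slopes. It is bounded above on $[0,t_*]\times\mathbb R$, because $u\cdot\bar u=0$. So there is $M$ such that on each of the regions $\sigma\ge M$ and $\sigma\le-M$, every $h_i$ is either at most $-1$ or independent of $\sigma$. In computing $g_\nu$ we may therefore replace the increasing sets $S-s_\nu$ by their nearest-point projections onto $[-M,M]$.

These projections are eventually a fixed finite set if $S-S$ has rank at most one, or if the nonzero $\beta_j$ have one sign and $s_\nu$ is bounded. They are dense in $[-M,M]$ if the rank is at least two and both signs occur. In all these cases $g_\nu$ is eventually a fixed piecewise affine function. It is then linear near $0$, contradicting (5.3).

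Replacing $\bar u$ by $-\bar u$ if necessary, we may thus assume that $S$ is as in Lemma 2 and that $s_\nu\to\infty$. Each $g_\nu$ is then piecewise affine, with slopes in a finite set independent of $\nu$.

*Step 3: the point $w$ is algebraic.* By Lemma 2(i), $\bigcup_\nu(S-s_\nu)$ is dense in $\mathbb R$. Therefore $h_i(0,\cdot)\le0$ for all $i$. The function

$$\Psi(w'):=\max_i\max_{\sigma\in\mathbb R}\psi_i(w'-\sigma\bar u)$$

is piecewise affine with algebraic coefficients. It satisfies $\Psi\ge\Theta_\nu\ge0$ on $T$ and $\Psi(w)=0$. Since $g_\nu(t_\nu)>0$, there is $\kappa_0>0$ with

$$\Psi(w+tv)=\kappa_0t\quad\text{for small }t\ge0.\tag{5.5}$$

So $w$ is an endpoint of the side or a breakpoint of $\Psi$ along it. In either case $w$ is algebraic, and so are all coefficients of the $h_i$.

*Step 4: a small local minimum.* Choose $\epsilon_0>0$ below the absolute values of all possible nonzero slopes of the $g_\nu$. Replace $t_\nu$ by a minimizer of $g_\nu(t)+\epsilon_0|t-t_\nu|$ on $[0,t_*]$. This moves $t_\nu$ by at most $\eta_\nu/\epsilon_0$ and preserves (5.3). The new $t_\nu$ is an interior local minimizer of $g_\nu$, and eventually

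$$0<g_\nu(t_\nu)\le t_\nu^{1/\gamma}.\tag{5.6}$$

Just to the left of $t_\nu$, the function $g_\nu$ agrees with an affine piece of some $h_i(\cdot,\sigma_\nu)$, where $\sigma_\nu$ lies in the projected set. Just to the right it agrees with a piece of some $h_{i'}(\cdot,\sigma'_\nu)$. We may fix $i$, $i'$ and both pieces, and assume that $\sigma_\nu\to c$ and $\sigma'_\nu\to c'$. Then $h_i(0,c)=h_{i'}(0,c')=0$, and

$$g_\nu(t_\nu)=at_\nu+b(\sigma_\nu-c)=a't_\nu+b'(\sigma'_\nu-c'),\qquad a\le0\le a',\tag{5.7}$$

with $a,b,a',b'$ algebraic.

We claim that $c$ is the only zero of $h_i(0,\cdot)$. Otherwise this concave nonpositive function vanishes on an open interval, which contains some $\sigma^\circ\in\bigcup_\nu(S-s_\nu)$. The pieces of $h_i$ active at $(0,\sigma^\circ)$ are then independent of $\sigma$. If $a_0$ is their least slope in $t$, then $h_i(t,\sigma)\le a_0t$ everywhere, with equality for $\sigma=\sigma^\circ$ and small $t\ge0$. As $h_i(t_\nu,\sigma_\nu)>0$, we have $a_0>0$. This gives $g_\nu(t_\nu)\ge a_0t_\nu$ for large $\nu$, contrary to (5.6).

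It follows that $c$ is algebraic and $|c|<M$, so eventually $\sigma_\nu\in S-s_\nu$. Moreover $h_i(0,\sigma)\le-\kappa_1|\sigma-c|$ for some $\kappa_1>0$, whence $\sigma_\nu-c=O(t_\nu)$. The same statements hold for $c'$ and $\sigma'_\nu$.

A convex combination of the two expressions in (5.7) eliminates $t_\nu$. Together with (5.6), this gives (5.1) with $\epsilon=1/\gamma-1$ and fixed algebraic $\lambda,\lambda'$.

Finally, the value $\kappa_0t_\nu$ in (5.5) is attained by some $h_l(t_\nu,\cdot)$ at a point of $[-M,M]$. By Lipschitz continuity and (5.6), $S-s_\nu$ misses an interval of length $\kappa t_\nu$ about that point, for a fixed $\kappa>0$. This contradicts Lemma 2(ii), applied with $M+1$. □

## 6 Three or more objectives

From now on $s(z)$ and $\Sigma_z$ are defined by (3.1) with $\alpha=\varphi:=(1+\sqrt5)/2$. Let $\sigma,\sigma'\in\mathbb Z[\varphi]$ be not both zero, let bars denote conjugation in $\mathbb Q(\sqrt5)$, and let $\zeta\in\{\sqrt2,\sqrt3,\sqrt7\}$. The norm of $\sigma+\zeta\sigma'$ is a nonzero integer, so

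$$|\sigma+\zeta\sigma'|\,|\sigma-\zeta\sigma'|\,|\bar\sigma+\zeta\bar\sigma'|\,|\bar\sigma-\zeta\bar\sigma'|\ge1.\tag{6.1}$$

**Theorem 3** *There is a problem (1.1) with $m=3$ and algebraic $F$ for which $\theta$ has no error bound with exponent $\gamma>1/2$.*

*Proof* Define an injective linear map $\xi:\mathbb R^2\to\mathbb R^3$ by

$$\xi(\sigma,\sigma')=\big((\sqrt3-\sqrt7)(\sigma+\sqrt2\sigma'),\ (\sqrt7-\sqrt2)(\sigma+\sqrt3\sigma'),\ (\sqrt2-\sqrt3)(\sigma+\sqrt7\sigma')\big).$$

Its components sum to zero. Take variables $z,z'\in\mathbb N^2$, $e_0,e_1,e_2\in\mathbb N$ and $y,t,u_1,u_2\in\mathbb R$, subject to

$$e_0+e_1+e_2=1,\qquad|y|\le e_0,\qquad0\le t\le e_0,\qquad|u_i|\le3e_i\quad(i=1,2).$$

Let

$$F=\xi(s(z),s(z'))+(y+u_1,\ -y+u_2,\ t-u_1-u_2).$$

The objectives sum to $t$, so the feasible points with $t=0$ belong to $E$.

For a large integer $H$, let $x(y,t)$ be the feasible point with $z=z'=(H,H)$ and $e_0=1$. Put $\Sigma=\Sigma_{(H,H)}$. A feasible point $a$ determines an offset $\pi\in\Sigma^2$, namely the change in $(s(z),s(z'))$ from $x(y,t)$ to $a$. If $a$ has continuous part $(\tilde y,\tilde t,u_1,u_2)$, then with $\xi=\xi(\pi)$,

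$$F(x(y,t))-F(a)=(y-\tilde y-u_1-\xi_1,\ -y+\tilde y-u_2-\xi_2,\ t-\tilde t+u_1+u_2-\xi_3).\tag{6.2}$$

These components sum to $t-\tilde t$. Hence, if $a$ dominates $x(y,t)$, then $\|\xi\|\le10$ and

$$\text{(a) }\ 0<\xi_3<t,\qquad\text{(b) }\ 0<-y-\xi_2<t,\qquad\text{or (c) }\ 0<y-\xi_1<t,$$

according as $e_0$, $e_1$ or $e_2$ equals $1$ at $a$. Conversely, an offset with $\|\xi\|\le1$ that satisfies (b) or (c) yields a dominating point. Indeed, one chooses $u_1$ or $u_2$ so that the other two components of (6.2) are equal.

Bounded elements of $\Sigma$ have conjugates $O(H)$. By (6.1) there is a fixed $\kappa>0$ such that, with $\delta:=\kappa H^{-2}$,

$$|\xi_i(\pi)-\xi_i(\tilde\pi)|>4\delta\quad(i=1,2,3)\tag{6.3}$$

for any distinct offsets $\pi,\tilde\pi$ whose images under $\xi$ have norm at most $10$.

Choose $c_0>0$ with $\|\xi\|\le1/2$ on $[-c_0,c_0]^2$. A fixed positive proportion of the numbers $\{k\varphi\}$, $0\le k\le H/2$, lie in one interval of length $c_0$. Their differences belong to $\Sigma$. Apply the pigeonhole principle to the values of $\xi_1(\pi)+\xi_2(\tilde\pi)$ on quadruples of these numbers, and subtract two quadruples. This gives offsets $\pi_1,\pi_2$, not both zero, with $\|\xi(\pi_i)\|\le1/2$ and

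$$0\le\eta:=-\xi_1(\pi_1)-\xi_2(\pi_2)=O(H^{-4}).$$

In fact $\eta>0$, since $\sqrt3-\sqrt7$, $\sqrt6-\sqrt{14}$, $\sqrt7-\sqrt2$ and $\sqrt{21}-\sqrt6$ are independent over $\mathbb Q(\sqrt5)$.

Take $H$ so large that $\eta<\delta<1/4$. Put $y^*=\xi_1(\pi_1)$ and $x^*=x(y^*,2\delta)$. A feasible point within distance $\delta/2$ of $x^*$ has the form $x(y,t)$. It is dominated, by (c) with $\pi_1$ if $y>y^*$, and by (b) with $\pi_2$ if $y\le y^*$. Hence $d(x^*,E)\ge\kappa H^{-2}/2$.

At $x^*$ itself, (6.3) excludes (a) by comparison with the zero offset, and excludes (c) by comparison with $\pi_1$. In case (b) it forces the offset to be $\pi_2$, and then the second component of (6.2) is $\eta$. Thus $\theta(x^*)\le\eta=O(H^{-4})$, and (2.4) holds for every $\gamma>1/2$. □

To obtain smaller exponents we need a construction that squares a small number and can be iterated. Let $\Phi_n$ be the Fibonacci numbers, with $\Phi_1=\Phi_2=1$. Put $N=\Phi_n-1$ and $D_n:=\Sigma_{(0,N)}$. Then $D_n\cap[0,1]$ consists of $0$, $1$ and the numbers $\{-k\varphi\}$, $1\le k\le N$.

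By the three-distance theorem [13], for large $n$ the gaps between these points have lengths $\varphi^{2-n}$ and $\varphi^{1-n}$. A short gap joins indices differing by $\Phi_{n-1}$. Since $2\Phi_{n-1}>N$, no two short gaps are adjacent.

**Lemma 3** *There is a constant $C$ with the following property. For small $\beta>0$ choose $n$ with $\varphi^{2-n}<\beta\le\varphi^{3-n}$, and put $D(\beta):=D_n$. Then*

$$V_\beta(y,y'):=\max\big\{|\sigma-\sqrt2\sigma'|:\ \sigma,\sigma'\in D(\beta),\ y<\sigma<y+\beta,\ y'<\sigma'<y'+\beta\big\}$$

*is well defined on $[0,1/2]^2$, and its minimum there lies in $(0,C\beta^2]$.*

*Proof* Both intervals meet $D(\beta)$, because $\beta$ exceeds every gap. The function $V_\beta$ takes finitely many values. They are positive since $\sqrt2\notin\mathbb Q(\sqrt5)$.

Write $\sigma=j-k\varphi$ and $\sigma'=j'-k'\varphi$. In the variables $(j,k,j',k')$ consider the body

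$$B=\{|k|,|k'|\le N/4,\ \ |\sigma'|\le1/20,\ \ |\sigma-\sqrt2\sigma'|\le C_0N^{-2}\},$$

whose volume is $C_0/20$. For $N^2\ge C_0$, the left side of (6.1) with $\zeta=\sqrt2$ is $O(C_0\lambda^4)$ on $\lambda B$, with an absolute implied constant. So $\lambda B$ has no nonzero integer point when $\lambda$ is a small multiple of $C_0^{-1/4}$. The dilation factor in (M) is then $O(C_0^{-1/4})$. Fix $C_0$ so large that it is at most $1$.

A suitable translate of $B$ now gives $\sigma,\sigma'$ with

$$k,k'\in[N/4,3N/4],\qquad\sigma'\in[1/5,3/10],\qquad|\sigma-\sqrt2\sigma'|\le C_0N^{-2}=O(\beta^2).$$

For small $\beta$, both numbers belong to $D(\beta)\cap[1/5,1/2)$. The two neighbours of either one are at least $\varphi^{2-n}+\varphi^{1-n}=\varphi^{3-n}\ge\beta$ apart. Hence each is the only element of $D(\beta)$ in some open interval of length $\beta$. At the left endpoints of these intervals, $V_\beta=|\sigma-\sqrt2\sigma'|$. □

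**Theorem 4** *For every integer $L\ge1$ there is a problem (1.1) with $m=6L+2$ and coefficients in $\mathbb Q(\sqrt2,\sqrt5)$ for which $\theta$ has no error bound with exponent $\gamma>2^{-L}$.*

*Proof* We use three groups of quantities:

- parameters $\mathbf y=(t,y_1,y'_1,\dots,y_L,y'_L)$;
- auxiliary variables $\mathbf w=(w_2,\dots,w_L,b_1,\dots,b_L)$;
- offsets $\boldsymbol\sigma=(\sigma_0,\sigma_1,\sigma'_1,\dots,\sigma_L,\sigma'_L)$.

Set $w_1:=\sigma_0$ and $w_{L+1}:=0$. Consider the affine expression $t-\sigma_0$ and, for $1\le i\le L$, the six expressions

$$\sigma_i-y_i,\qquad y_i+w_i-\sigma_i,\qquad\sigma'_i-y'_i,\qquad y'_i+w_i-\sigma'_i,\tag{6.4}$$

$$\sigma_i-\sqrt2\sigma'_i+9b_i-w_{i+1},\qquad\sqrt2\sigma'_i-\sigma_i+9(1-b_i)-w_{i+1}.\tag{6.5}$$

Write these $6L+1$ expressions as $\ell_j=c_j+Y_j(\mathbf y)+W_j(\mathbf w)+S_j(\boldsymbol\sigma)$, with $Y_j,W_j,S_j$ linear.

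The variables of the problem are $\mathbf y$, $\mathbf w$, $e\in\{0,1\}$ and $\mathbf z\in(\mathbb N^2)^{2L+1}$. The $b_i$ are integers, and the constraints are

$$0\le t\le e,\qquad0\le y_i,y'_i\le e/2,\qquad0\le\mathbf w\le(1-e)\mathbf 1.$$

With $s$ applied to each pair in $\mathbf z$, the objectives are

$$f_j=c_je+Y_j(\mathbf y)-W_j(\mathbf w)-S_j(s(\mathbf z))\quad(j<m),\qquad f_m=e.$$

Feasible points with $e=0$ belong to $E$, and only such points can dominate. If $x$ has $e=1$ and $a$ has $e=0$, then $f_j(x)-f_j(a)=\ell_j$ for $j<m$. Here $\ell_j$ is evaluated at the parameters of $x$, the auxiliary variables of $a$, and $\boldsymbol\sigma=s(\mathbf z_a)-s(\mathbf z_x)$. Thus $a$ dominates $x$ exactly when all $\ell_j>0$.

For large $n$, let $\beta_1$ be the least positive element of $D_n$. By the description of the gaps, the next element is at least $\varphi\beta_1>3\beta_1/2$. Define $\beta_{i+1}:=\min V_{\beta_i}$ for $1\le i\le L$. By Lemma 3,

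$$0<\beta_{L+1}=O\big(\beta_1^{2^L}\big).$$

Let $x^*$ have $e=1$ and $t=3\beta_1/2$, and let each $(y_i,y'_i)$ minimize $V_{\beta_i}$. Choose $\mathbf z$ so that $\sigma_0$ ranges over $D_n$ and $\sigma_i,\sigma'_i$ range over $D(\beta_i)$.

Every feasible point with the same integer part as $x^*$ and with $t>\beta_1$ is dominated. To see this, take $\sigma_0=\beta_1$, and let $\sigma_i,\sigma'_i$ attain $V_{\beta_i}(y_i,y'_i)\ge\beta_{i+1}$. For $2\le i\le L$ take $w_i$ slightly below $\beta_i$. Take $b_i=0$ if $\sigma_i>\sqrt2\sigma'_i$, and $b_i=1$ otherwise. All $\ell_j$ are then positive. Hence $d(x^*,E)\ge\beta_1/2$.

Now let $a$ dominate $x^*$. By (6.4) for $i=1$ we have $\sigma_0>0$, and also $\sigma_0<t$. So $w_1=\sigma_0=\beta_1$. If $w_i\le\beta_i$, then (6.4) and the choice of $(y_i,y'_i)$ give $|\sigma_i-\sqrt2\sigma'_i|\le\beta_{i+1}$. One of the two positive expressions in (6.5) is then at most $\beta_{i+1}-w_{i+1}$, so $w_{i+1}<\beta_{i+1}$. By induction this applies at $i=L$, where it shows that some $\ell_j\le\beta_{L+1}$.

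Therefore $\theta(x^*)\le\beta_{L+1}=O(\beta_1^{2^L})$. Letting $n\to\infty$ gives (2.4) for every $\gamma>2^{-L}$. □

Repeating an objective changes neither $E$ nor $\theta$. Theorems 3 and 4 therefore remain true for all $m\ge3$ and all $m\ge6L+2$, respectively.

## 7 Conclusion

For solvable problems on rational mixed-integer sets with algebraic objectives, the polyhedral error bound of [4, 9] survives in Hölder form. Every exponent below 1 is available for two objectives. This fails from three objectives on, and the worst-case exponent decreases at least exponentially with their number.

Two questions are left open. The first is whether exponent 1 can fail for two algebraic objectives. For problem (3.2) with $\alpha=\sqrt[3]2$, Corollary 1 makes this failure equivalent to the unboundedness of the partial quotients of $\sqrt[3]2$. The second is whether, for $m\ge3$, the exponent in Theorem 1 can be chosen to depend on $m$ alone.
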